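# Backward Elimination with Subsampled Decision Trees Finds Sparse Interactions among Independent Noise Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a high-dimensional guarantee for sequential backward elimination wrapped around a greedy decision tree learner. There are $N$ binary features. A fixed number $k$ of them have an arbitrary strictly positive joint distribution with a binary class. The others are independent noise, with biases bounded away from 0 and 1. Trees have fixed depth $d\ge k$, and no conditional class mean lies exactly on the decision threshold. The error of a feature subset is estimated by averaging over polynomially many trees built on small subsamples.

With polylogarithmically many cases and probability tending to one, every subset above a constant size contains a noise feature whose removal does not increase the estimate. Backward elimination therefore returns a bounded number of features. These predict better than a constant whenever the relevant features do. For a noisy parity of any fixed order that meets the threshold condition, they include all the relevant features. On the same problem, with uniform features and random tie-breaking, a tree built on all features needs exponentially many cases. Repeating the elimination within the cells it produces yields the Bayes classifier for every distribution in the model. The running time is polynomial, with an exponent that depends on the distribution and the depth.

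**Keywords:** Feature Selection, Decision Trees, Backward Elimination, Interactions, Subsampling

## 1. Introduction

Top-down learners such as C4.5 (Quinlan, 1993) and CART (Breiman et al., 1984) score one feature at a time. If the class depends on some features only jointly, those features score no better than noise. A standard remedy is the wrapper model (Kohavi and John, 1997), which searches for a feature subset on which the learner has a small estimated error.

Ruggieri (2019) made complete search over subsets practical for small datasets with up to about sixty features. He compared it with sequential backward elimination (**SBE**), which drops one feature at a time until every further removal would increase the estimate. His experiments showed no clear generalization advantage for complete search. They also showed that **SBE** can help a great deal when features interact: on the Madelon dataset, it lowered the error of a random forest from 36% to 21%.

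It is not clear why **SBE** should work in high dimension. It starts from the full feature set, where the tree may be useless. It compares nearly equal estimates, reuses the same data in up to $N$ adaptive steps, and halts at the first local minimum. We prove that it nevertheless works, for a fixed strictly positive distribution of binary relevant features and class, surrounded by independent binary noise features. The search and its stopping rule are unchanged. We use trees of fixed depth, exclude exact ties at the decision threshold, and average the search error over many small building samples.

*The first contribution* is a description of the search space (Theorem 14). With a polylogarithmic number of cases, **SBE** cannot stop at any subset larger than a constant. The statement holds for all subsets at once, so adaptive reuse of the data does no harm.

*The second contribution* is a recovery guarantee. One run of **SBE** retains all the features of a pure interaction of any fixed order. If the depth equals the order, it returns exactly those features, which form an optimum of complete search (Corollary 15). A bounded number of nested runs yields the Bayes classifier for every distribution in the model (Corollary 16). No marginal effects are assumed, and the relevant features may be dependent.

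*The third contribution* consists of two tools. One is an inequality for the probability that a greedy tree contains a given branch (Theorem 11). The other shows that subsampling estimates these polynomially small probabilities with small relative error, uniformly over large feature subsets, from polylogarithmically many cases (Theorem 13).

Section 2 reviews earlier work and Section 3 sets out the model. Section 4 reduces the effect of a removal to a count of branches. Sections 5 and 6 establish the two tools, and Section 7 derives the guarantees.

## 2. Related Work

Backward elimination goes back to Marill and Green (1963). Kohavi and John (1997) and Guyon and Elisseeff (2003) argue informally that it handles interacting features better than forward selection. Nilsson et al. (2007) prove consistency of a backward procedure for strictly positive distributions in fixed dimension. Ng (1998) obtains sample sizes logarithmic in the number of irrelevant features, assuming exact search. We know of no earlier guarantee for **SBE** with greedy trees when the dimension grows.

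High-dimensional guarantees for greedy trees rely on some form of marginal signal (Syrgkanis and Zampetakis, 2020; Chi et al., 2022). Tan et al. (2024) show that this is necessary. For sparse regression functions on the uniform cube that lack the merged-staircase property, greedy trees and random forests need $\exp(\Omega(N))$ cases. The first part of our Proposition 4 is a simple classification version of their argument.

Several other procedures detect interactions without listing them. Liu and Ruan (2020) recover pure interactions of order $k$ with a kernel objective, from about $N^{2(k-1)}\log N$ cases. Sutera et al. (2017) analyze random subspace trees with infinite samples. Liu and Zheng (2026) study adaptive sampling of cases and features, including a model with one pairwise interaction. Our sample size is polylogarithmic at every fixed order, but the number of trees is a polynomial of non-explicit degree. Testing all subsets of size $k$ already needs only $O(\log N)$ cases, and we do not claim a faster algorithm for learning sparse functions (see Mossel et al., 2004). Our subject is what the ordinary heuristic achieves.

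We borrow three ideas. Resampling can let a greedy learner escape a poor solution by chance, as in bumping (Tibshirani and Knight, 1999). Small building samples can make validation consistent for selection (Shao, 1993). Removing an unused feature leaves a greedy tree unchanged (Caruana and Freitag, 1994; Ruggieri, 2019, Lemma 6). Our Lemma 6 applies this last property to a single branch, with a double count like that in the sampling lemma of Gärtner and Welzl (2001).

## 3. Wrappers over Subsampled Decision Trees

### 3.1. Data and Errors

Let $F$ be a set of $N$ features. The features and the class $y$ take values in $\{-1,1\}$.

**Assumption 1** *There is a set $K\subseteq F$ of $k$ features such that the distribution $P$ of $(x_K,y)$ gives positive probability to every value. The features outside $K$ are independent of each other and of $(x_K,y)$, and each takes both values with probability at least $\kappa>0$. The quantities $k$, $P$ and $\kappa$ do not depend on $N$.*

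We call the features in $K$ *relevant* and the others *noise features*. A *cell* $t$ is obtained by fixing the values of some features. The remaining features are *free* in $t$. Let $\mu(t)=E[y\mid x\in t]$.

Fix a threshold $\tau\in(-1,1)$. A wrong prediction on a case of class $y$ costs $|y-\tau|$, so $\tau=0$ gives the usual misclassification error. The cost of predicting $\hat y$ can be written as
$$\tfrac12\big(|y-\tau|-\hat y\,(y-\tau)\big).\tag{1}$$
The best label for a cell is therefore $lab(t)=\operatorname{sign}(\mu(t)-\tau)$.

**Assumption 2** *No cell has $\mu(t)=\tau$.*

For each $P$, this excludes finitely many thresholds. We write $R(g)$ for the expected cost of a classifier $g$, and $g_S$ for the unique best classifier that depends only on $S\subseteq F$. Thus $g_\emptyset$ is the best constant and $g_K$ is the Bayes classifier.

**Example 1** *Let all features be uniform, let $k\ge2$, and let $E[y\mid x]=\theta_0+\theta\prod_{a\in K}x_a$ with $\theta>0$ and $|\theta_0|+\theta<1$. If $0<|\tau-\theta_0|<\theta$, both assumptions hold. Moreover, $g_S\ne g_\emptyset$ exactly when $K\subseteq S$. This covers unbalanced noisy parities under misclassification error, and balanced ones under slightly unequal costs.*

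### 3.2. Trees and the Error Estimator

Let $\varphi$ be continuous on $[-1,1]$ and three times continuously differentiable in the interior, with $\varphi''<0$. The *population gain* of a free feature $a$ at a cell $t$ is
$$\varphi(\mu(t))-E\big[\varphi(E[y\mid x\in t,\,x_a])\mid x\in t\big].$$
It vanishes exactly when $x_a$ and $y$ are independent given $t$. The *empirical gain* uses sample frequencies instead. Information Gain and the Gini index have this form.

The tree $DT(S)$ splits each node on the free feature of $S$ with the largest empirical gain. Ties follow a fixed order on $F$. A node is a leaf if it has depth $d$, lacks cases of one class, or has no free feature in $S$. A leaf predicts $1$ if its sample class mean exceeds $\tau$, and $-1$ otherwise.

**Definition 3** *Take a building set of $n$ cases and a search set of $m$ cases, all independent. Draw $B$ independent subsamples of the building set, each of $s$ cases without replacement. Then $err(S)$ is the mean cost on the search set of the $B$ trees $DT(S)$ built on these subsamples. The same subsamples serve for every $S$.*

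**SBE** starts from $S=F$. While some $a\in S$ has $err(S\setminus\{a\})\le err(S)$, it removes the feature that gives the smallest estimate. We denote its output by $\hat S$.

Two simpler strategies fail on Example 1.

**Proposition 4** *Suppose that $x$ is uniform on $\{-1,1\}^F$, each single feature is independent of $y$, and ties follow a uniformly random order.*

1. *For any depth limit, the tree $DT(F)$ built on $n$ cases has expected error at least $R(g_\emptyset)-k(\log_2n+3)/(N-k+1)$.*
2. *For all $n,m,s,B$, forward selection with $err$ adds a relevant feature in its first $j$ steps with probability at most $kj/(N-k+1)$.*

**Proof** Follow an independent test instance down $DT(F)$. If $a$ is the first relevant feature on its path, then $a$ is also on its path in $DT((F\setminus K)\cup\{a\})$. The $N-k+1$ columns available to that tree are exchangeable given the labels. At depth $i$ there are at most $n$ non-empty nodes, each of mass $2^{-i}$. The expected path length is thus at most $\sum_{i\ge0}\min(1,n2^{-i})\le\log_2n+3$.

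Summing over $a$, the path in $DT(F)$ meets $K$ with probability at most $k(\log_2n+3)/(N-k+1)$. On every other path the conditional error is at least $R(g_\emptyset)$, and $R(g_\emptyset)\le1$.

Similarly, if $a$ is the first relevant feature added by forward selection, the run on $(F\setminus K)\cup\{a\}$ adds it at the same step. Exchangeability gives the second bound. ■

## 4. Counting Branches across Feature Subsets

From now on, Assumptions 1 and 2 hold and $d\ge\max(k,1)$ is fixed. With $L=\ln N$, we require
$$L^6\le s\le N,\qquad n\ge s^2L^3,\qquad m\ge L^2.\tag{2}$$
The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $P,\kappa,\tau,\varphi,d$. Put
$$\Lambda=L^{9/8},\qquad \varepsilon=\sqrt{\Lambda/s},\qquad \delta=\Lambda/\sqrt s.$$
Then
$$\varepsilon\Lambda^2=\delta\Lambda^{3/2}\le L^{-3/16}.\tag{3}$$
A quantity is *negligible* if it is $O(e^{-c\Lambda})$. It remains negligible after multiplication by a polynomial in $N$.

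A sample is *$Q$-regular* if every event determined by $y$ and the features in $Q$ has frequency within $\varepsilon$ of its probability. It is *regular* if this holds for all $Q$ with $|Q|\le d+k+1$. By Hoeffding's inequality, $s$ independent cases fail to be regular with negligible probability.

For large $N$, a regular sample has three properties:

- Every cell that fixes at most $d$ features contains both classes.
- Every leaf $t$ of every $DT(S)$ is labelled $lab(t)$.
- Empirical gains at depths below $d$ are within $O(\varepsilon)$ of population gains.

Given $S$, call a cell *blind* if all its free features in $S$ have population gain zero. Call it *guided* otherwise. This depends only on $S\cap K$ and on the relevant features fixed by the cell.

**Definition 5** *A branch $\pi$ is a sequence of cells $t_0\supset\dots\supset t_d$, where $t_0$ is the whole space and $t_{j+1}$ fixes one more feature $a_j$, called the pick at $t_j$.*

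*The branch is admissible for $S$ if its picks belong to $S$ and the pick at each guided cell has the largest population gain among the free features of $S$.*

*A feature $a$ beats $\pi$ if, at some $t_j$ with $j<d$ where $a$ is free, the empirical gain and the tie-breaking order prefer $a$ to $a_j$.*

For an admissible $\pi$, let $b$ be the number of blind cells among $t_0,\dots,t_{d-1}$. Let $h$ be the number of those whose pick is relevant. Exactly $b-h$ picks are then noise features.

Put $Q=K\cup\{a_0,\dots,a_{d-1}\}$. The features in $S\cap Q$ are *insiders*, and those in $Z=S\setminus Q$ are *outsiders*. Define two events:

- $E_0$: no feature of $S$ beats $\pi$.
- $E_1$: exactly one feature of $S$ beats $\pi$, and it is an outsider.

**Lemma 6** *Let $N$ be large, the sample regular, and $|S|>d$. The branches of $DT(S)$ are exactly the admissible branches for which $E_0$ holds. For each admissible $\pi$,*
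$$\sum_{a\in S\setminus K}\Big(\mathbf 1\{\pi\in DT(S\setminus\{a\})\}-\mathbf 1\{\pi\in DT(S)\}\Big)=\mathbf 1_{E_1}-(b-h)\mathbf 1_{E_0}.\tag{4}$$

**Proof** Population gains take finitely many values. By regularity, the tree reaches depth $d$ everywhere and picks a feature of largest population gain at each guided cell. It follows $\pi$ precisely when no feature beats $\pi$.

For a noise feature $a$, the branch belongs to $DT(S\setminus\{a\})$ precisely when $a\in Z$ and no other feature of $S$ beats it. There are $|Z|\mathbf 1_{E_0}+\mathbf 1_{E_1}$ such features $a$. Finally, $|S\setminus K|=|Z|+b-h$. ■

A branch can improve on its first blind cell only if $h\ge1$. By (4), such a branch does not become rarer under an average removal if $E_1$ is at least $b-1$ times as frequent as $E_0$. The next two sections establish this.

## 5. Branch Probabilities on a Fresh Sample

Fix $S$ with $|S|=M$ and an admissible $\pi$. Let the sample consist of $s$ independent cases. In this section, $o(1)$ tends to zero as $M\to\infty$, uniformly in $N\ge M$, $S$ and $\pi$. Put $\ell=(\ln M)^{9/8}\le\Lambda$, so that $e^{-c\ell}$ decays faster than every power of $M$.

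We use the following result of Zaitsev (1987). For its coupling form, see Einmahl and Mason (1997).

**Lemma 7** *Let $X$ be a sum of independent centered random vectors in $\mathbb R^D$, each of norm at most $\beta$. For every $u>0$, one can couple $X$ with a centered Gaussian vector $G$ of the same covariance so that $\Pr(|X-G|>u)\le C_De^{-c_Du/\beta}$. The positive constants depend only on $D$.*

For bounded $D$, $\beta=O(s^{-1/2})$ and $u=\delta$, this probability is negligible.

### 5.1. Scores

Write $\mu_j=\mu(t_j)$ and $v_j=\Pr(t_j)(1-\mu_j^2)$. For a blind $t_j$ and a free $a\in S$, let $\xi_{j,a}=E[x_a\mid t_j]$ and
$$\psi_{j,a}=\mathbf 1\{x\in t_j\}\,\frac{(y-\mu_j)(x_a-\xi_{j,a})}{\sigma_{j,a}},\qquad \sigma_{j,a}^2=v_j(1-\xi_{j,a}^2).$$
This function has mean zero and variance one.

At a guided $t_j$, a *rival* is a free feature $a\ne a_j$ of $S$ with the same population gain as $a_j$. Let $T_{j,a}$ be the tangent line to $\varphi$ at $E[y\mid t_j,x_a]$, evaluated at $y$. For a rival, put
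$$\psi_{j,a}=\mathbf 1\{x\in t_j\}\,(T_{j,a}-T_{j,a_j})/\Pr(t_j).$$
Its mean is zero because the two gains agree.

In both cases, the *score* $X_{j,a}$ is $s^{-1/2}$ times the sum of $\psi_{j,a}$ over the sample.

**Lemma 8** *Suppose that the events determined by $y$ and $Q\cup\{a\}$ have frequencies within $O(\varepsilon)$ of their probabilities. Then $X_{j,a}=O(\sqrt\Lambda)$. The empirical gains $\Gamma_j$ at $t_j$ satisfy*
$$\sqrt{s\,\Gamma_j(a)}=c_j|X_{j,a}|+O(\delta)\quad\text{if $t_j$ is blind},$$
$$\sqrt s\,\big(\Gamma_j(a_j)-\Gamma_j(a)\big)=X_{j,a}+O(\delta)\quad\text{if $a$ is a rival},$$
*where $c_j\ge c$ does not depend on $a$.*

**Proof** The sample mean of $\psi_{j,a}$ is $O(\varepsilon)$, which gives the first claim.

At a blind cell, both children have sample class mean $\mu_j+O(\varepsilon)$. Taylor's formula gives
$$\Gamma_j(a)=\big(-\varphi''(\mu_j)/2+O(\varepsilon)\big)\,\widehat{\mathrm{cov}}(x_a,y)^2/\widehat{\mathrm{var}}(x_a),$$
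with sample moments taken in $t_j$. The variance is $1-\xi_{j,a}^2+O(\varepsilon)$. The covariance is $\sigma_{j,a}X_{j,a}/(\sqrt s\Pr(t_j))+O(\varepsilon^2)$. Since $\sqrt s\,\varepsilon^2=\delta$, the first formula follows.

At a guided cell, replace $\varphi$ by its tangent in each child. The weighted impurity of the children is then the sample mean of $T_{j,a}$ in $t_j$, up to $O(\varepsilon^2)$. Subtracting the same expression for $a_j$ gives the second formula. ■

Let $X\in\mathbb R^D$ collect all the scores of insiders, and let $\Sigma$ be its covariance matrix. The dimension $D$ is bounded.

**Lemma 9** *The eigenvalues of $\Sigma$ lie in $[c,C]$. The $b$ scores $X_{j,a_j}$ at blind cells are uncorrelated.*

**Proof** Suppose that a non-trivial linear combination of the $\psi_{j,a}$ has variance zero. It has mean zero, so by strict positivity it vanishes everywhere. Take the smallest $j$ with a non-zero coefficient and restrict to $t_j\setminus t_{j+1}$, where all later functions vanish.

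For $a\ne a_j$, the function $\psi_{j,a}$ is the only remaining one that depends on $x_a$. It does depend on $x_a$: for a rival, the two child means differ, so the two tangent lines differ. Its coefficient must therefore be zero. The only function left is $\psi_{j,a_j}$ at a blind cell, which is nowhere zero on $t_j$. This is a contradiction, so $\Sigma$ is positive definite.

Up to renaming noise features, there are finitely many choices of $S\cap K$ and $\pi$. For each, $\Sigma$ is continuous in at most $d$ biases that range over a compact set. This gives the uniform bounds.

Finally, let $t_i$ and $t_j$ be blind, with $i<j$. On $t_j$, the function $\psi_{i,a_i}$ depends only on $y$, while $x_{a_j}-\xi_{j,a_j}$ is centered and independent of $y$. The covariance is zero. ■

### 5.2. Competition from Outsiders

Let $\gamma$ be the standard normal density, and let $\Psi(z)$ be the probability that a standard normal variable exceeds $z$ in absolute value. For $x\in\mathbb R^D$ and blind $t_j$, write $z_j=|x_{j,a_j}|$. Define
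$$U(x)=\sum_{j\text{ blind}}\Psi(z_j),\qquad W_0=e^{-MU},\qquad W_1=MUe^{-MU}.$$
The logarithmic derivative of $\Psi$ is $O(1+z)$. Hence
$$\Psi(z+O(\delta))=\big(1+O(\delta\sqrt\Lambda)\big)\Psi(z)\qquad\text{for }0\le z=O(\sqrt\Lambda).\tag{5}$$

**Lemma 10** *Condition on the labels and the columns in $Q$, and suppose that the sample is $Q$-regular. The outsiders beat $\pi$ independently, with probabilities $p_a$. Up to negligible terms,*
$$(1-o(1))\,U(X)/d\le p_a\le(1+o(1))\,U(X).\tag{6}$$
*Up to $O(e^{-c\ell})$, no outsider beats $\pi$ with probability $(1+o(1))W_0(X)$, and exactly one does with probability at least $(1-o(1))W_1(X)-o(1)W_0(X)$.*

**Proof** Independence follows from Assumption 1. Except with negligible probability, the column of an outsider $a$ satisfies the hypothesis of Lemma 8. It then cannot beat $\pi$ at a guided cell.

Its scores at blind cells form a sum of independent centered vectors of norm $O(s^{-1/2})$. They have variances $1+O(\varepsilon)$. For $i<j$, their correlation is $\sqrt{v_j/v_i}+O(\varepsilon)$. Now $v_j=\min_uE[\mathbf 1\{x\in t_j\}(y-u)^2]$ is non-increasing in $j$, and $v_{i+1}=v_i\Pr(t_{i+1}\mid t_i)$ because $t_i$ is blind. The correlations are thus bounded by a constant $\rho<1$.

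By Lemmas 7 and 8, up to a negligible term, $p_a$ lies between the two values
$$\Pr\big(|G_j|>z_j\pm C\delta\text{ for some blind }j\big),$$
where the $G_j$ are jointly standard normal with these correlations. Together with (5), this proves (6).

If $MU>\ell$, then (6) shows that no outsider beats $\pi$ with probability $O(e^{-c\ell})$. The same bound holds for $W_0$ and $W_1$, so both claims hold.

If $MU\le\ell$, then every $z_j^2\ge(2-o(1))\ln M$. Considering $G_i\pm G_j$ gives $\Pr(|G_i|>z,\ |G_j|>z)\le4e^{-z^2/(1+\rho)}$. Bonferroni's inequality now yields
$$p_a=\big(1+O(\delta\sqrt\Lambda)\big)U+O(M^{-1-c}).$$
By (3), $\sum_ap_a=MU+o(1)$ and $\sum_ap_a^2=o(1)$. Hence $\prod_a(1-p_a)=(1+o(1))e^{-MU}$. The probability that exactly one outsider beats $\pi$ is at least this product times $\sum_ap_a$. ■

### 5.3. The Branch Inequality

The scores of insiders can be strongly dependent, so we do not compute $\Pr(E_0)$. We use only that their constraints are invariant under scaling.

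**Theorem 11** *For large $M$, we have $\Pr(E_0)\ge M^{-C}$ and $\Pr(E_1)\ge(b-o(1))\Pr(E_0)$.*

**Proof** If $D=0$, then $b=0$ and $E_0$ holds on every regular sample. Assume $D\ge1$. Let $\mathcal C_u\subseteq\mathbb R^D$ be defined by the constraints
$$|x_{j,a}|\le|x_{j,a_j}|+u\quad(t_j\text{ blind},\ a\ne a_j),\qquad x_{j,a}\ge-u\quad(a\text{ a rival at }t_j).$$
Couple $X$ with $G\sim N(0,\Sigma)$ by Lemma 7. By Lemma 8, outside an event of negligible probability,
$$G\in\mathcal C_{-C\delta}\ \Longrightarrow\ \text{no insider beats }\pi\ \Longrightarrow\ G\in\mathcal C_{C\delta}.$$

Move a point of norm $O(\sqrt\Lambda)$ by $O(\delta)$. By Lemma 9 and (3), the density of $G$ changes by a factor $1+o(1)$. By (3) and (5), so do $W_0$ and $W_1$, up to an additive $O(e^{-c\ell})$ that covers the case $MU>\ell$. Points of norm above $\sqrt\Lambda$ have negligible Gaussian mass.

Consider the map that increases by $C\delta$ each $|x_{j,a_j}|$ at a blind cell and each rival coordinate. Almost everywhere, it is injective and preserves volume. It sends $\mathcal C_{C\delta}$ into $\mathcal C_0$, and $\mathcal C_0$ into $\mathcal C_{-C\delta}$. The Gaussian integrals of $W_i$ over these three nested sets therefore agree, up to a factor $1+o(1)$ and a term $O(e^{-c\ell})$.

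Put $I_i=E[\mathbf 1\{G\in\mathcal C_0\}W_i(G)]$. The cone $\mathcal C_0$ contains the unit box in which the blind picks have coordinates in $[\sqrt{2\ln M},\sqrt{2\ln M}+1]$ and all other coordinates lie in $[0,1]$. On this box, $MU\le d$ and the density is at least $M^{-C}$. Hence $I_0\ge M^{-C}$ after enlarging $C$, which absorbs all the additive errors. Lemma 10 gives
$$\Pr(E_0)=(1+o(1))I_0,\qquad \Pr(E_1)\ge(1-o(1))I_1-o(1)I_0.$$

It remains to bound $I_1/I_0=\langle MU\rangle$. Here $\langle\cdot\rangle$ is the mean for the density on $\mathcal C_0$ proportional to
$$\omega(x)=\exp\big(-\tfrac12x^\top\Sigma^{-1}x-MU(x)\big).$$
Since $\mathcal C_0$ is a cone, $\int_{\mathcal C_0}\omega(ux)\,dx=u^{-D}\int_{\mathcal C_0}\omega(x)\,dx$ for $u>0$. Differentiating at $u=1$ gives
$$\Big\langle\sum_j2Mz_j\gamma(z_j)\Big\rangle=\langle x^\top\Sigma^{-1}x\rangle-D.\tag{7}$$

The blind picks have identity covariance by Lemma 9, so $x^\top\Sigma^{-1}x\ge\sum_jz_j^2$. The region $MU>\ell$ has weight at most $e^{-\ell}/I_0=o(1)$. Outside it, every $z_j^2\ge(2-o(1))\ln M$. The right side of (7) is thus at least $(2b-o(1))\ln M$.

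For the left side, Mills' inequality gives $2z\gamma(z)\le(1+z^2)\Psi(z)$. When $z^2\ge2\ln M$, we use instead $2Mz\gamma(z)\le2\sqrt{\ln M}$. The left side is thus at most $(1+2\ln M)\langle MU\rangle+2d\sqrt{\ln M}$. Therefore $\langle MU\rangle\ge b-o(1)$. ■

## 6. From Fresh Samples to Subsamples

Let $\widehat{\Pr}$ and $\hat E$ refer to a random subsample of the building set. We need Theorem 11 for $\widehat{\Pr}$ and all large subsets at once. A direct union bound over subsets is unavailable when $n$ is polylogarithmic. We instead control all groups of $O(\Lambda)$ columns and expand in those groups. In this section, $o(1)$ refers to $N\to\infty$.

Fix a branch $\pi$ and a set $Q$ of at most $d+k+1$ features that contains $K$ and the picks. An *atom* is a value of $(x_Q,y)$. Every atom has probability at least $c$. The *type* $\nu$ of a subsample lists its number of cases in each atom.

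With probability tending to one, for every $Q$, the building set has all atom frequencies within $O(\sqrt{L/n})$ of their probabilities. Comparing the $s$ draws one at a time then gives, for every type,
$$\widehat{\Pr}(\nu)=\big(1+O(\sqrt{L/n}+s/n)\big)^s\Pr(\nu)=(1+o(1))\Pr(\nu).\tag{8}$$

For $a\notin Q$, let $V_a$ indicate that $a$ beats $\pi$. Let $p_a$ be the probability of this event for a fresh column, given the type. Put $\bar p_a=p_a+e^{-\Lambda}$ and $r=\lceil30\Lambda\rceil$.

**Lemma 12** *There is $\zeta=O(\varepsilon\Lambda)$ such that the following holds with probability tending to one. For all $\pi$ and $Q$, all $Q$-regular types $\nu$, and all $H\subseteq F\setminus Q$ with $|H|\le r$,*
$$\Big|\hat E\Big[\prod_{a\in H}(V_a-p_a)\ \Big|\ \nu\Big]\Big|\le4\prod_{a\in H}\zeta\bar p_a.$$

**Proof** We first show that revealing any $i$ entries of a fresh column gives
$$\big|\Pr(V_a=1\mid\text{entries})-p_a\big|\le\zeta\,\bar p_a\,e^{i/r}.\tag{9}$$
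The indicator $V_a$ depends only on the number of ones of the column in each atom. Each atom has at least $cs$ cases. Call these counts *typical* if all their proportions are within $C\varepsilon$ of $\Pr(x_a=1)$.

Let $i\le\varepsilon s$. For large $C$, atypical counts have probability at most $e^{-2\Lambda}$, with or without the conditioning. Given typical counts, the probability of the revealed entries is a product of $i$ factors, each within a factor $1+O(\varepsilon)$ of its unconditional value. By Bayes' rule, the left side of (9) is at most
$$\bar p_a\big(e^{C\varepsilon i}-1+e^{-\Lambda}\big),$$
where we may take $C\ge2$. For $i>\varepsilon s$ this expression exceeds one, because $\varepsilon i>\Lambda$. It is therefore a bound for every $i$. By convexity, $e^{C\varepsilon i}-1\le C\varepsilon r\,e^{i/r}$. Since $e^{-\Lambda}\le\varepsilon r$, we obtain (9).

Now condition on the labels and the $Q$-columns of the building set, with at least $cn$ cases in each atom. Let $Y$ be the conditional mean in the statement, and let $w$ be an even integer nearest to $L^{5/2}$. Write $Y^w$ as a mean over $w$ independent subsamples of type $\nu$. Let $i_l$ be the number of cases of the $l$-th subsample that occur in another one.

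Different columns are independent. Given the entries of a column on the shared cases, its $w$ factors are also independent. From (9) and $|H|\le r$, we get
$$E\,Y^w\le\Big(\prod_{a\in H}\zeta\bar p_a\Big)^wE\exp\Big(\sum_li_l\Big).$$
The sum $\sum_li_l$ is at most twice the number of draws that repeat an earlier case. Each of the $ws$ draws is a repeat with conditional probability $O(ws/n)$. The last expectation is thus at most $\exp(O(w^2s^2/n))$, which is at most $2^w$ by (2).

By Markov's inequality, the claimed bound fails with probability at most $2^{-w}$. There are $N^{r+O(1)}=\exp(O(L^{17/8}))$ choices of $\pi,Q,\nu,H$. A union bound completes the proof. ■

**Theorem 13** *With probability tending to one, the following holds for every $S$ whose size $M$ exceeds a constant, every admissible $\pi$, and $i\in\{0,1\}$:*
$$\widehat{\Pr}(E_i)=(1+o(1))\Pr(E_i)+O(e^{-c\ell}).$$

**Proof** Assume (8) and the conclusion of Lemma 12. Start with $E_0$, and let $Q$ consist of $K$ and the picks. Irregular types have negligible probability under both measures. The type determines whether an insider beats $\pi$. By (8), it suffices to prove, for each regular type, that
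$$\hat E\Big[\prod_{a\in Z}(1-V_a)\ \Big|\ \nu\Big]=(1+o(1))\prod_{a\in Z}(1-p_a)+O(e^{-\ell}).\tag{10}$$

Let $\lambda=\sum_{a\in Z}p_a$. Put $\theta=1$ if $\lambda\le\ell$, and $\theta=\ell/\lambda$ otherwise. Then $\sum_a\theta\bar p_a\le\ell+1$. By (6), $p_a\le2d\lambda/|Z|$ up to a negligible term, so $\theta p_a\le1/2$ for large $M$.

Apply Taylor's formula on $[0,1]$ to
$$u\mapsto\prod_{a\in Z}\big(1-\theta p_a-u\theta(V_a-p_a)\big).$$
All its factors lie in $[0,1]$. We obtain
$$\prod_{a\in Z}(1-\theta V_a)=\sum_{|H|<r}\ \prod_{a\in H}\theta(p_a-V_a)\prod_{a\in Z\setminus H}(1-\theta p_a)+Rem,$$
where $H$ ranges over subsets of $Z$ and $|Rem|\le\sum_{|H|=r}\prod_{a\in H}\theta|V_a-p_a|$.

The term $H=\emptyset$ is $\Pi=\prod_a(1-\theta p_a)$. By Lemma 12, the conditional means of the other terms have total absolute value at most
$$4\Pi\,\big(e^{2\zeta(\ell+1)}-1\big)=o(1)\,\Pi,$$
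where we used (3).

For the remainder, use $|V_a-p_a|\le(V_a-p_a)+2p_a$, expand the product, and apply Lemma 12 again. This gives
$$\hat E\big[\,|Rem|\ \big|\ \nu\big]\le4\sum_{|H|=r}\prod_{a\in H}3\theta\bar p_a\le\frac{4\,(3(\ell+1))^r}{r!}\le e^{-\Lambda}.$$

If $\theta=1$, this proves (10). Otherwise $\Pi\le e^{-\ell}$. Since $1-V_a\le1-\theta V_a$ and $1-p_a\le1-\theta p_a$, both sides of (10) are then $O(e^{-\ell})$.

For $E_1$, partition the event according to the outsider $a$ that beats $\pi$. Apply the same argument with $Q\cup\{a\}$ and $Z\setminus\{a\}$, and sum over $a$. The additive errors total $O(Me^{-c\ell})$, which has the required form. ■

## 7. Guarantees for Backward Elimination

An *ideal greedy tree* uses the features in $K$. It splits each guided cell on a feature of largest population gain, stops at blind cells, and labels its leaves by $lab$. It represents what can be found by following marginal effects.

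**Theorem 14** *Let Assumptions 1 and 2 hold, fix $d\ge\max(k,1)$, and let $s,n,m$ satisfy (2). There are constants $q$ and $A$, depending only on $P,\kappa,\tau,\varphi,d$, with the following property. If $B\ge N^A$ and $B$ is bounded by a polynomial in $N$, then with probability tending to one:*

1. *Every $S$ with $|S|>q$ contains a noise feature $a$ with $err(S\setminus\{a\})\le err(S)$. In particular, $|\hat S|\le q$.*
2. *If $g_K\ne g_\emptyset$, then $R(g_{\hat S})<R(g_\emptyset)$.*
3. *If all ideal greedy trees compute the same classifier $g$, and $g\ne g_K$, then $g_{\hat S}\ne g$ and $R(g_{\hat S})\le R(g)$.*

**Proof** We work on three events, each of probability tending to one.

First, all $B$ subsamples are regular. This follows from a union bound, since each is marginally a sample of $s$ independent cases.

Second, for every cell $t$ that fixes at most $d+k$ features, the search-set mean of $\mathbf 1\{x\in t\}(y-\tau)$ is within $o(1)$ of its expectation. This follows from Hoeffding's inequality and $m\ge L^2$. By (1) and Assumption 2, $lab(t)$ is then strictly better than the opposite label on the search cases in $t$.

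Third, let $f_i$ be the fraction of the $B$ subsamples on which $E_i$ holds. Take $C$ from Theorem 11 and $A=2C+4$. Hoeffding's inequality, with a union bound over $2^NN^{O(1)}$ events, gives $|f_i-\widehat{\Pr}(E_i)|\le N^{-C-1}$ for all $S$ and $\pi$. For large $q$ and $N$, Theorems 11 and 13 then give $|f_0/\Pr(E_0)-1|\le1/(10d)$ and $f_1\ge(b-\frac12)\Pr(E_0)$ whenever $|S|>q$. Hence
$$f_0>0,\qquad f_1\ge(b-1)f_0\tag{11}$$
for all such $S$ and all admissible $\pi$. We also take $q\ge k+d$.

*Part 1.* Cut each branch of $DT(S)$ at its first blind cell, if it has one, and label the resulting leaves by $lab$. Call the result the *top* of the tree. It uses only relevant features, so removing a noise feature leaves it unchanged.

For an admissible $\pi$, let $\Delta(\pi)$ be the search cost saved in $t_d$ by using $lab(t_d)$ instead of the label at the cut. The search cost of a tree equals that of its top minus the sum of $\Delta$ over its branches.

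If the two labels agree, then $\Delta(\pi)=0$. Otherwise $\Delta(\pi)>0$. In that case also $h\ge1$, because fixing noise features keeps a blind cell blind and preserves its mean. Averaging (4) over the subsamples gives
$$\sum_{a\in S\setminus K}\big(err(S)-err(S\setminus\{a\})\big)=\sum_{\pi\text{ admissible}}\Delta(\pi)\big(f_1-(b-h)f_0\big).$$
By (11), every term on the right is non-negative. Hence at least one term on the left is non-negative.

*Parts 2 and 3.* Let $g=g_\emptyset$ in Part 2, and let $g$ be the common classifier in Part 3. Write $\hat R$ for the cost on the search set.

We first show that $err(F)<\hat R(g)$. On each leaf of each tree $DT(F)$, the classifier $g$ is constant and the tree uses the better label. So no tree costs more than $g$.

Choose $x$ with $g_K(x)\ne g(x)$. Build an admissible branch through $x$, picking a relevant feature at each blind cell as long as one is free. Since $d\ge k$, this branch fixes all of $K$, and its label is $g_K(x)$. By (11), it occurs in one of the trees. That tree costs strictly less than $g$.

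**SBE** never increases the estimate, so some tree $T$ built on $\hat S$ has $\hat R(T)<\hat R(g)$. By (1) and the second event, $R(g_{\hat S})\le R(T)\le R(g)+o(1)$. As $R(g_S)$ takes finitely many values, $R(g_{\hat S})\le R(g)$ for large $N$.

Now refine the leaves of $T$ by the features in $\hat S\cap K$. On each resulting cell, $g_{\hat S}$ uses the better label. Hence $\hat R(g_{\hat S})\le\hat R(T)<\hat R(g)$, and $g_{\hat S}\ne g$. This proves Part 3. In Part 2, the constant $g_\emptyset$ is itself a classifier on $\hat S$, so uniqueness of $g_{\hat S}$ makes the inequality strict. ■

Condition (2) can be met with $O(\ln^{15}N)$ cases. A tree regrown on $\hat S$ from the building set, without a depth limit, computes $g_{\hat S}$ with probability tending to one. This follows from Hoeffding's inequality over the cells that fix at most $q$ features.

**Corollary 15** *In the setting of Theorem 14, suppose that $g_K\ne g_\emptyset$ and that $g_J=g_\emptyset$ for every proper subset $J$ of $K$. With probability tending to one, $K\subseteq\hat S$ and $|\hat S|\le q$. If $d=k$, then also $\hat S=K$, and this set minimizes $err$ over all subsets of $F$.*

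**Proof** The first claim follows from Parts 1 and 2.

Let $d=k$. The cost of a tree is $\hat R(g_\emptyset)$ minus a positive saving for each leaf whose label differs from $g_\emptyset$. The branch to such a leaf fixes all of $K$, so it contains no noise feature. It therefore survives the removal of any noise feature. Such a removal never increases $err$, and **SBE** cannot stop while a noise feature remains.

Finally, every tree built on $K$ computes $g_K$. Refining the leaves of any other tree by $K$ shows that it costs at least $\hat R(g_K)$. ■

The corollary applies to Example 1 at every fixed order. By Proposition 4, a tree built on all features needs $2^{\Omega(N)}$ cases to gain a constant advantage there. Forward selection needs $\Omega(N)$ steps to include a relevant feature with constant probability, at any sample size.

**Example 2** *Let the features be uniform, with $E[y\mid x]=\alpha x_e+\beta\prod_{a\in J}x_a$, where $e\notin J$, $|J|\ge2$, $0<\alpha<\beta$ and $\alpha+\beta<1$. Take $0<\tau<\min(\alpha,\beta-\alpha)$. The ideal greedy tree predicts $x_e$. If $J\not\subseteq S$, then $g_S$ is either $x_e$ or a constant with larger error. Part 3 of Theorem 14 therefore gives $J\subseteq\hat S$ and $g_{\hat S}=g_K$. The main effect does not hide the interaction.*

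For a general $P$, we repeat the search. Start with the whole space as the only cell. In each of $d$ rounds, take fresh building and search sets. In each current cell, run **SBE** on the cases of that cell and its free features. Then split the cell on all the features returned. At the end, label the cells by comparing their class means in the last building set with $\tau$.

**Corollary 16** *Let Assumptions 1 and 2 hold, and fix $d\ge\max(k,1)$. Take $s=\lceil L^6\rceil$ and $B=N^A$ for a sufficiently large constant integer $A$. In each round, use $\lceil L^{16}\rceil$ building cases and $\lceil L^3\rceil$ search cases. With probability tending to one, the procedure outputs a tree of bounded size that computes the Bayes classifier.*

**Proof** Given the earlier rounds, the cases in a cell follow the same model, with $P$ replaced by one of finitely many conditional distributions. Each satisfies both assumptions. Take $q$ and $A$ large enough for all of them.

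By induction and Part 1 of Theorem 14, every cell fixes at most $qd$ features. There are thus boundedly many cells, each with probability at least a constant. With probability tending to one, each receives enough cases for (2).

If $g_K$ is not constant on a cell, Part 2 shows that the next round fixes another relevant feature there. After $k$ rounds, $g_K$ is therefore constant on every cell. Hoeffding's inequality over the cells that fix at most $qd$ features shows that all final labels are correct. ■

## 8. Conclusions

In the model studied here, greedy trees on small subsamples find an interaction by chance, and these chance discoveries do not become rarer when an average noise feature is removed. Subsampling measures this effect accurately for all large subsets at once, from polylogarithmically many cases. Backward elimination therefore reaches a bounded informative subset. For a pure interaction whose order equals the depth, it finds an optimum of complete search.

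The results are asymptotic, the constants $q$ and $A$ are not explicit, and we have run no experiments. We do not claim that one run attains the Bayes error for every distribution. The proofs do not cover the single-tree estimator used in the experiments of Ruggieri (2019), continuous features, dependent noise features, or an exactly balanced parity with $\tau=0$.
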